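# Sharp Switch Counts for One-Orbit Minimum-Fuel In-Plane Maneuvers under Linearized Elliptic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inci and Boyacioglu proved that ten switches suffice for fixed-time minimum-fuel in-plane transfers of at most one period near a circular orbit, under linearized dynamics with separate radial and along-track thrust bounds. We show that this bound fails on every noncircular ellipse, and we determine its exact replacement. In the same setting, the worst case over starting phases and targets is twelve switches for eccentricities $0<e\le e_*$ and fourteen for $e_*<e<1$. The critical value $e_*\approx0.0986$ is defined by two explicit equations. The optimal control is unique for $e>0$, and both counts occur on open sets of targets. We also identify exactly which maneuver windows of at most one period admit eight radial switches, twice the circular maximum.

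## 1 Introduction

Rendezvous and formation maneuvers are often flown with on/off thrusters aligned with the local-vertical local-horizontal (LVLH) axes. A guidance command is then a list of thrust signs and switch times. A bound on the length of this list tells a planner how many events it must allow so that no minimum-fuel transfer is lost.

For the Hill–Clohessy–Wiltshire (HCW) model of motion near a circular orbit, Inci and Boyacioglu (2026) give such a bound. With independently limited radial and along-track thrust, each transfer that is feasible within one period has an optimum with at most four radial and six along-track switches. They credit the along-track crossing bound to van der Ha (1991). Their method uses the dependence of both switching functions on one costate, and they propose its extension to eccentric reference orbits as future work.

Linearized motion near an ellipse has classical closed-form solutions (Lawden, 1963; Tschauner and Hempel, 1965; Broucke, 2003). For steerable thrust, Carter (1984) bounds the switches near a circular orbit, and Carter and Humi (1987) exclude singular solutions near a noncircular one. Zanon and Campbell (2006) compute optimal formation maneuvers on elliptic orbits. Lifset and Russell (2025) obtain at most six switching-function roots per revolution for steerable thrust in averaged dynamics. Their model freezes the costates over a revolution, so it omits the secular term responsible for the extra switches found here.

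We know of no earlier sharp count for independently bounded axes on an ellipse. Let $N(e)$ be the least number of switches that suffices for all feasible in-plane transfers of at most one period in the linearized model, with arbitrary starting phase. We prove two main results.

1. **The exact count at every eccentricity.** We have
$$
N(e)=\begin{cases}10,&e=0,\\ 12,&0<e\le e_*,\\ 14,&e_*<e<1,\end{cases}
$$
where the first line is the known circular case. The number $e_*\approx0.0986$ comes from the only solution $(e,E)\in(0,1)\times(0,\pi)$ of
$$
3eE=(2+2e^2-e\cos E)\sin E,\qquad 12\pi e(1-e^2)\sin E=(1-e\cos E)^4. \tag{1}
$$

2. **Component counts and an exact duration threshold.** For $0<e<1$ and at most one period, each axis switches at most eight times. Eight radial switches occur at every such eccentricity. They are possible precisely in the windows whose interior contains an explicit arc centered at periapsis. Eight along-track switches occur for all $e$ sufficiently close to one.

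Thus the ten-switch theorem does not extend to any positive eccentricity, but four further switches cover every ellipse. The results concern the linear in-plane model at constant mass, without path constraints or perturbations. No proof relies on numerical computation.

## 2 Problem Formulation

### 2.1 In-Plane Dynamics near an Ellipse

We take the semimajor axis and gravitational parameter equal to one, so the period is $T=2\pi$. Time $t$, true anomaly $f$, and eccentric anomaly $E$ are measured from a periapsis and continued over the real line. With $\eta=\sqrt{1-e^2}$ and $\rho=1+e\cos f$, the reference orbit satisfies
$$
\begin{gathered}
r=\frac{\eta^2}{\rho}=1-e\cos E,\qquad t=E-e\sin E,\qquad \dot f=\frac{\eta}{r^2},\qquad \dot r=\frac e\eta\sin f,\\
\cos E=\frac{e+\cos f}{\rho},\qquad \sin E=\frac{\eta\sin f}{\rho}.
\end{gathered}\tag{2}
$$
Dots denote time derivatives and primes denote derivatives in $f$. The radial and along-track displacements obey
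$$
\begin{aligned}
\ddot x-2\dot f\dot y-\ddot f y-(\dot f^2+2r^{-3})x&=u_x,\\
\ddot y+2\dot f\dot x+\ddot f x-(\dot f^2-r^{-3})y&=u_y.
\end{aligned}\tag{3}
$$
Here the along-track axis is perpendicular to the radius. At $e=0$, these are the HCW equations.

### 2.2 Minimum-Fuel Transfer Problem

Fix the initial and final states and times, with $0<t_f-t_0\le T$. For given $U_x,U_y>0$, we minimize
$$
J(\mathbf u)=\int_{t_0}^{t_f}\bigl(|u_x|+|u_y|\bigr)\,dt
\qquad\text{subject to (3)},\quad |u_x|\le U_x,\quad |u_y|\le U_y .
$$
The *window* of the transfer is the open interval $I=(f(t_0),f(t_f))$. Its length is at most $2\pi$.

A control is *bang/off* if each $u_i$ is piecewise constant with values in $\{-U_i,0,U_i\}$. Let $n_x,n_y$ count the jumps of its components in the window, and put $m=n_x+n_y$. Then $N(e)$ is the least integer such that every feasible problem above has a bang/off optimum with $m\le N(e)$. Controls that agree almost everywhere are identified.

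### 2.3 Switching Functions

In inertial axes, (3) reads $\ddot{\mathbf q}=\Gamma(t)\mathbf q+\mathbf u$, with a symmetric gravity gradient $\Gamma$. A *primer* is a solution of $\ddot{\mathbf p}=\Gamma\mathbf p$. If $X,Y$ are its LVLH components, then
$$
\bigl[\mathbf p\cdot\dot{\mathbf q}-\dot{\mathbf p}\cdot\mathbf q\bigr]_{t_0}^{t_f}
=\int_{t_0}^{t_f}(Xu_x+Yu_y)\,dt=:\Lambda_{\mathbf u}(\mathbf p).
$$
For a fixed initial state, the terminal state and the linear functional $\Lambda_{\mathbf u}$ therefore determine each other affinely.

Varying the four planar orbital elements gives the classical general solution
$$
\begin{aligned}
X&=kr+\left(b-\tfrac32kt\right)\dot r+\kappa\cos f,\\
Y&=\left(b-\tfrac32kt\right)\frac\eta r-\kappa\left(1+\frac1\rho\right)\sin f+cr .
\end{aligned}\tag{4}
$$
For $e>0$, the constants $(k,\kappa,b,c)$ are coordinates on the space of primers. Moving the origin of $f$ by a multiple of $2\pi$ changes only $b$.

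Differentiation using (2) gives
$$
r''+r=\frac{\eta^2(3\rho-2\eta^2)}{\rho^3},\qquad
(t\sin f)''+t\sin f=\frac{2\eta^3(e+\cos f)}{\rho^3},
$$
and hence
$$
X''+X=\frac{k\eta^4}{\rho^3}. \tag{5}
$$
The drift over one revolution is
$$
X(f+2\pi)=X(f)-3\pi k\dot r,\qquad Y(f+2\pi)=Y(f)-\frac{3\pi k\eta}{r}. \tag{6}
$$
In particular, $X$ has the same value $X_p=k(1-e)+\kappa$ at every periapsis and the same value $X_a=k(1+e)-\kappa$ at every apoapsis.

For a constant level $\sigma$, we use two rescalings of $Y-\sigma$. Differentiating (4) gives
$$
V_\sigma:=-r\left(\frac{Y-\sigma}{r}\right)'=2X-Cr-\frac{\sigma e\sin f}{\rho},
\qquad C=\frac k2+\frac{e\kappa}{\eta^2}. \tag{7}
$$
This is the elliptic form of the coupling identity used by Inci and Boyacioglu. For $F_\sigma=r(Y-\sigma)$, we obtain
$$
F_\sigma'=\frac{\eta^2g_\sigma}{\rho^3},\qquad
g_\sigma=A_0+A_1\cos f+(A_2-\sigma e)\sin f-\sigma e^2\sin f\cos f, \tag{8}
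$$
where
$$
A_0=-\tfrac32k\eta^2-3e\kappa,\qquad A_1=-\tfrac32ke\eta^2-(2+e^2)\kappa,\qquad A_2=2ce\eta^2 .
$$
These coefficients determine the radial value at periapsis:
$$
X_p=-\frac{3A_1+(4+e)A_0}{6(1+e)^2}. \tag{9}
$$

### 2.4 Optimality and Uniqueness

From now on $0<e<1$, unless stated otherwise. A function *crosses* a level where its difference from that level changes sign. A primer and a threshold $\tau>0$ define the control
$$
u_x=-U_x\operatorname{sgn}(X)\,\mathbf 1_{\{|X|>\tau\}},\qquad
u_y=-U_y\operatorname{sgn}(Y)\,\mathbf 1_{\{|Y|>\tau\}}. \tag{10}
$$
Its switches are the crossings of $\pm\tau$ by $X$ and $Y$. The standard convexity argument (Lee and Markus, 1967) reduces the problem to counting these crossings.

**Proposition 1.** *(a) Each control (10) is the only minimum-fuel control for the target it reaches.*

*(b) Every reachable target has a unique optimum. It is bang/off, and some control (10) on the same window has at least as many switches on each axis.*

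*Proof.* By (5), $X$ cannot be a nonzero constant. Neither can $Y$, because $g_\sigma$ has a nonzero second harmonic when $\sigma\ne0$. By analyticity, $X$ and $Y$ equal $\pm\tau$ only finitely often in the window. Pointwise minimization shows that (10) is the unique minimizer of $\tau J(\mathbf u)+\Lambda_{\mathbf u}(\mathbf p)$. The second term is fixed by the target, which proves (a).

An optimum exists by weak compactness and lower semicontinuity. It gives a boundary point of the convex set
$$
\{(\Lambda_{\mathbf u},z):\mathbf u\text{ admissible},\ z\ge J(\mathbf u)\}.
$$
A supporting hyperplane supplies $(\mathbf p,\tau)\ne0$, with $\tau\ge0$, such that every optimum minimizes $\tau J+\Lambda_{\mathbf u}(\mathbf p)$. If $\tau>0$, the optimum is (10).

Suppose $\tau=0$. Then $Y\not\equiv0$, since otherwise (8) gives $k=\kappa=c=0$ and (4) gives $b=0$. If also $X\not\equiv0$, the optimum is $(-U_x\operatorname{sgn}X,-U_y\operatorname{sgn}Y)$. Control (10) with a small positive threshold has at least as many switches on each axis.

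If $X\equiv0$, then $k=\kappa=b=0$ and $Y=cr$. All optima share one constant value of $u_y$. Their radial components minimize $\int|u_x|\,dt$ with the integrals against the three-dimensional space of radial functions (4) prescribed. The hyperplane argument in that space gives a new nonzero pair $(X,\tau)$. This pair determines $u_x$ as in one of the preceding cases. ∎

## 3 Switching Counts from the Common Elliptic Primer

We first bound each axis by eight switches. We then show that large counts on the two axes require incompatible values of $X_p$.

Crossings persist under small changes of $(\mathbf p,\tau)$. For upper bounds we may therefore assume $k\ne0$. Replacing $(\mathbf p,\tau)$ by $(\mathbf p/k,\tau/|k|)$ gives $k=1$. A further small change of $\tau$ ensures that $\pm\tau$ differ from $X_p$, $X_a$, and all critical values of $X$ and $Y$. We call such a pair *normalized*.

We use the classical inequality for trigonometrically convex functions. If $Z''+Z>0$ and $0<\alpha,\beta<\pi$, then
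$$
Z(f)\sin(\alpha+\beta)<Z(f-\alpha)\sin\beta+Z(f+\beta)\sin\alpha. \tag{11}
$$
To verify it, integrate $Z''+Z$ by parts against the nonnegative kernel equal to $\sin\beta\,\sin(s-f+\alpha)$ on $[f-\alpha,f]$ and to $\sin\alpha\,\sin(f+\beta-s)$ on $[f,f+\beta]$.

Call an interval between consecutive apses a *half-orbit*. We need two consequences of (11).

- **(S1)** If $Z''+Z>0$ and $Z\le0$ at both ends of an interval of length at most $\pi$, then $Z<0$ inside. A positive excursion of $Z$ between two zeros therefore lasts more than $\pi$.
- **(S2)** Let $k=1$. Suppose that, moving away from an apse within a half-orbit, $X$ takes the value $\tau$ and later $-\tau$. Then $X>\tau$ at that apse.

For (S2), let the two values occur at distances $\alpha$ and $\alpha+\beta$ from the apse. Then (11) gives
$$
X_{\rm apse}\sin\beta>\tau\bigl(\sin(\alpha+\beta)+\sin\alpha\bigr)\ge\tau\sin\beta .
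$$

### 3.1 At Most Eight Radial Switches

**Proposition 2.** *A normalized pair has $n_x\le8$. If $n_x\ge7$, then, for a suitable choice of the periapsis $f=0$, the window contains four crossings of $-\tau$ by $X$ with*
$$
-\pi<z_1<z_2<0<z_3<z_4<\pi,\qquad z_3-z_2>\pi .
$$
*In that case $X_p>\tau$ and $X_a>-\tau$, and $X$ crosses $\tau$ somewhere in $I\setminus[z_1,z_4]$.*

*Proof.* **Shape on a half-orbit.** Put $Q=X'/\sin f$ and $W=X''\sin f-X'\cos f$. By (5),
$$
Q'=\frac{W}{\sin^2f},\qquad W'=\frac{3e\eta^4\sin^2f}{\rho^4}.
$$
Thus $W$ is strictly increasing on the real line. On each half-orbit $Q$ is monotone, unless $W$ vanishes inside it, in which case $Q$ first decreases and then increases.

The signs of $Q$ alternate at successive crossings of a level $\sigma\in\{\pm\tau\}$. A half-orbit therefore has at most three such crossings. Three crossings, which we call a *triple*, require the signs $+,-,+$. Since $Q>0$ means that $X$ increases toward apoapsis, a triple requires $X_p<\sigma<X_a$. It can occur only on the half-orbit containing the zero of $W$.

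Two successive crossings in a half-orbit bound a *dip* below $\sigma$ or a *bump* above it. Comparing the signs of $Q$ at its ends shows that $W\sin f>0$ somewhere on a dip, and $W\sin f<0$ somewhere on a bump.

**Crossings of one level.** Cover the window by three consecutive closed half-orbits $I_1,I_2,I_3$. There are three cases.

(i) Suppose $\sigma$ is not between $X_p$ and $X_a$. Each half-orbit has zero or two crossings. All three cannot have two, since $W$ would take alternating signs. If $I_1$ and $I_3$ both have two, then (6) makes the corresponding dips or bumps nested modulo $2\pi$, and the window misses one of their ends. Hence there are at most four crossings in $I$. If there are four, they lie on two adjacent half-orbits, and the third has none.

(ii) Suppose $X_p<\sigma<X_a$. Each half-orbit has one crossing, apart from a possible triple. By (6), a shift of $2\pi$ lowers $X$ on a half-orbit starting at periapsis and raises it on one starting at apoapsis. The first crossing on $I_3$ thus comes more than $2\pi$ after the first on $I_1$, and the window misses one of them. There are at most two crossings in $I$ without a triple, and at most four with one.

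(iii) Suppose $X_a<\sigma<X_p$. Each half-orbit has exactly one crossing, so $I$ contains at most three.

Writing $n_\pm$ for the number of crossings of $\pm\tau$ in $I$, we obtain $n_\pm\le4$ and $n_x\le8$.

**Exclusion of $(n_+,n_-)=(4,3)$.** By (S1) applied to $X+\tau$, the level $-\tau$ has neither bumps nor triples. Thus $n_-=3$ leaves two possibilities:

- (A) $X_a<-\tau<X_p$.
- (B) $X_p,X_a>-\tau$, and two of the three half-orbits have dips below $-\tau$.

In both, $X$ crosses $-\tau$ on at least two of the half-orbits. We examine the three ways to have $n_+=4$.

If $\tau<\min(X_p,X_a)$, case (i) shows that $\{X<\tau\}\cap I$ consists of two complete dips. Then $n_-$ is even, a contradiction.

If $\tau>\max(X_p,X_a)$, two half-orbits have bumps above $\tau$. By (S2), neither contains a crossing of $-\tau$. This excludes both (A) and (B).

If $X_p<\tau<X_a$, then (B) holds and one half-orbit has a triple at level $\tau$. On that half-orbit, $Q>0$ between periapsis and the nearest crossing, so $X>X_p>-\tau$ there. By (S2), $X$ cannot reach $-\tau$ farther from periapsis. The dips below $-\tau$ therefore lie on the other two half-orbits, and $W\sin f>0$ throughout both. If these two are adjacent, $W$ has the same sign on them and $\sin f$ has opposite signs. Otherwise $W$ has opposite signs and $\sin f$ has the same sign. Either case is a contradiction.

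**Seven or eight crossings.** We now have $n_-=4$. Hence $X_p,X_a>-\tau$, and the window contains two dips below $-\tau$ on adjacent half-orbits. Since $W$ increases, $\sin f$ is negative on the first and positive on the second. This gives the ordering of the $z_j$.

Inequality (11) at $z_2,0,z_3$ yields
$$
X_p\sin(z_3-z_2)<-\tau\bigl(\sin z_3+\sin|z_2|\bigr)\le-\tau|\sin(z_3-z_2)| .
$$
Because $X_p>-\tau$, it follows that $X_p>\tau$ and $z_3-z_2>\pi$. There is then no triple at level $\tau$, so each of $(z_2,0)$ and $(0,z_3)$ has exactly one crossing of $\tau$. As $n_+\ge3$, another lies outside $[z_1,z_4]$. ∎

### 3.2 At Most Eight Along-Track Switches

**Proposition 3.** *Every control (10) has $n_y\le8$. If $Y$ crosses one of $\pm\tau$ at least four times in the window, then $|X_p|<\tau$. If $e\le1/8$, then $n_y\le6$.*

*Proof.* **Four crossings of one level.** Let $\sigma=\pm\tau$. The trigonometric polynomial $g_\sigma$ has at most four zeros per period, so $Y$ crosses $\sigma$ at most five times.

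Suppose there are at least four crossings. Then $g_\sigma$ changes sign at least three times in the window. By periodicity it has four simple zeros $a_1,\dots,a_4$ modulo $2\pi$. With $w=\exp(if)$ and $w_j=\exp(ia_j)$,
$$
w^2g_\sigma=\frac{i\sigma e^2}{4}\prod_{j=1}^4(w-w_j).
$$
Comparing coefficients gives
$$
\sum_j\sin a_j=\frac{2A_1}{\sigma e^2},\qquad |A_1|\le2\tau e^2,\qquad |A_0|\le\tfrac32\tau e^2 . \tag{12}
$$
By (9),
$$
|X_p|\le\frac94\left(\frac{e}{1+e}\right)^2\tau<\tau .
$$

The factorization also gives $|g_\sigma|\le4\tau e^2$. Integrating (8) from a crossing, we find
$$
|Y-\sigma|\le\frac{8\pi e^2}{(1-e)^4}\,\tau\qquad\text{on }I .
$$
For $e\le1/8$, the right side is less than $\tau$. The other level is then never crossed, and $n_y\le5$. If neither level is crossed four times, $n_y\le6$. This proves the last two assertions.

**Position of the zeros when $n_y\ge9$.** Replacing $Y$ by $-Y$ if necessary, suppose that $\tau$ is crossed five times and $-\tau$ at least four times. Write $F_\pm$ and $g_\pm$ for the functions at these levels.

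After a small perturbation, the common value $g_\pm(0)=A_0+A_1$ is nonzero. The reflection $Y(f)\mapsto Y(-f)$ preserves the along-track family (4) and reverses this value. We may thus assume $g_\pm(0)>0$.

Write the zeros of $g_+$ as $a_j$ and those of $g_-$ as $-d_j$, where both sequences $a_j,d_j$ increase in $(0,2\pi)$. Then
$$
g_+(f)=4\tau e^2\prod_j\sin\frac{a_j-f}{2},\qquad
g_-(-f)=4\tau e^2\prod_j\sin\frac{d_j-f}{2}.
$$
Comparing second harmonics with (8) gives $\exp(-\tfrac i2\sum a_j)=\exp(-\tfrac i2\sum d_j)=i$. Each sum is therefore $3\pi$ or $7\pi$. Moreover, (12) gives $\sum\sin a_j=\sum\sin d_j$.

If $\sum a_j=7\pi$, every $a_j$ exceeds $\pi$. Since
$$
g_--g_+=2\tau e\rho\sin f, \tag{13}
$$
both $g_+$ and $g_-$ are then positive on $[0,\pi]$. Every $d_j$ is less than $\pi$, and the two sine sums have opposite signs. This contradiction and its mirror image show that $\sum a_j=\sum d_j=3\pi$. In particular, $a_1,d_1<3\pi/4$.

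**The rise through periapsis.** For $0\le f\le a_1$, the arithmetic–geometric mean inequality and concavity of the sine give
$$
g_+(f)\le4\tau e^2\sin^4\left(\frac{3\pi}{8}-\frac f2\right).
$$
Put $D=\tan(f/2)$ and $D_0=\tan(3\pi/8)=1+\sqrt2$. We have
$$
\sin\left(\frac{3\pi}8-\frac f2\right)\le\left(1-\frac D{D_0}\right)\cos\frac f2,\qquad
\rho\ge(1+e)\cos^2\frac f2,\qquad df=2\cos^2\frac f2\,dD .
$$
Consequently,
$$
\int_0^{a_1}\frac{\eta^2g_+}{\rho^3}\,df
\le\frac{8D_0}{5}\left(\frac e{1+e}\right)^2\tau(1-e)<\tau(1-e),
$$
because $2D_0<5$. The same estimate holds for $g_-$ on $[-d_1,0]$. Since $F_\pm'$ is periodic and $r=1-e$ at periapsis, every integer $j$ satisfies
$$
F_+(2\pi j+a_1)<(1-e)Y(2\pi j)<F_-(2\pi j-d_1). \tag{14}
$$

**Counting monotone pieces.** Enlarge the window to length $2\pi$, and move it slightly if its ends are periapses. We may then write it as $(f_0,f_0+2\pi)$ with $-2\pi<f_0<0$. It meets at most five maximal monotone pieces of each $F_\pm$. Each piece contains at most one crossing, and every piece of $F_+$ that meets the window must contain one.

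The increasing piece $(a_4-2\pi,a_1)$ of $F_+$ contains $0$, so $F_+(a_1)>0$. By (14), the local minimum $F_-(-d_1)$ is positive. Neither piece of $F_-$ adjacent to $-d_1$ has a crossing. One of them contains $0$. If $f_0<-d_1$, both meet the window, and $-\tau$ is crossed at most three times.

Suppose instead that $f_0\ge-d_1$. By (13), $g_+>0$ on $[-d_1,0]$, so $a_4<f_0+2\pi$. The increasing piece $(a_4,2\pi+a_1)$ of $F_+$ also meets the window. Now (14) gives $F_-(2\pi-d_1)>0$. The decreasing piece of $F_-$ ending there and the increasing piece containing $0$ both meet the window and have no crossing. Again $-\tau$ is crossed at most three times, a contradiction. ∎

### 3.3 At Most Fourteen Switches in Total

**Corollary 1.** *Every minimum-fuel control of duration at most $T$ has $n_x\le8$, $n_y\le8$, and $m\le14$.*

*Proof.* By Proposition 1, it suffices to consider a normalized pair. If $n_x\le6$, then $m\le6+8$. If $n_x\ge7$, Proposition 2 gives $X_p>\tau$. Proposition 3 then allows at most three crossings of each along-track level, so $m\le8+6$. ∎

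## 4 Transfers with Twelve and Fourteen Switches

One primer, whose radial component touches zero twice within a revolution, governs both the constructions and the remaining upper bound.

### 4.1 The Critical Primer and Eccentricity

Define
$$
G(f)=\int_0^f\frac{\cos s}{(1+e\cos s)^3}\,ds
=\frac{(2+2e^2-e\cos E)\sin E-3eE}{2\eta^5}. \tag{15}
$$
This function increases on $(0,\pi/2)$, decreases on $(\pi/2,\pi)$, and is negative at $\pi$. It has exactly one zero $f_*$ in $(0,\pi)$, and $f_*>\pi/2$. Let $E_*,r_*,\rho_*$ be the values of $E,r,\rho$ there.

For $k=1$, we have
$$
X'\sin f-X\cos f=\frac{r^2-\eta^2}{2e}-\kappa, \tag{16}
$$
since the two sides agree at $f=0$ and have the same derivative by (5). Let $X_*$ be the even radial function with
$$
k=1,\qquad b=0,\qquad \kappa=\kappa_*:=\frac{r_*^2-\eta^2}{2e}.
$$
Its constant $C$ in (7) is $C_*=r_*^2/(2\eta^2)>0$.

Integrating (5) gives $X_*'\cos f+X_*\sin f=\eta^4G$. Together with (16), this shows that $X_*(f_*)=X_*'(f_*)=0$. Hence
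$$
X_*(f)=\eta^4\int_{f_*}^f\frac{\sin(f-s)}{(1+e\cos s)^3}\,ds .
$$
By this formula and evenness, $X_*$ is positive on $[-\pi,\pi]$ except at its double zeros $\pm f_*$.

The function $V_*=2X_*-C_*r$ is also even. By (6),
$$
V_*(f_*)<0,\qquad V_*(2\pi-f_*)=C_*r_*\bigl(\Psi(e)-1\bigr), \tag{17}
$$
where
$$
\Psi(e)=\frac{12\pi e\rho_*^3\sin f_*}{\eta^5}=\frac{12\pi e\eta^2\sin E_*}{r_*^4}.
$$
System (1) says precisely that $E=E_*$ and $\Psi(e)=1$.

**Proposition 4.** *On $0<e<1$, the angle $f_*$ is strictly decreasing and $\Psi$ is strictly increasing. The equation $\Psi(e)=1$ has one solution $e_*$, and $e_*<1/8$.*

*Proof.* At $f_*$, the integral in (15) has $\partial_fG<0$ and
$$
\partial_eG=-3\int_0^{f_*}\frac{\cos^2s}{(1+e\cos s)^4}\,ds<0 .
$$
Thus $df_*/de<0$. The product $\rho^3\sin f$ decreases in $f$ on $(\pi/2,\pi)$. With $\gamma=-\cos f_*$, it follows that
$$
\frac{d\log\Psi}{de}>\frac1e-\frac{3\gamma}{1-e\gamma}+\frac{5e}{1-e^2}.
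$$
The right side decreases with $\gamma$. At $\gamma=1$ it equals $(1-3e+e^2)/(e\eta^2)$, which is positive for $e\le1/3$.

At $e=1/3$, the point $\cos f=-4/5$ has $\cos E=-7/11$. There $E>2$, $\sin E<4/5$, and $2+2e^2-e\cos E<5/2$. Hence $G<0$, which gives $\gamma<4/5$ for all $e\ge1/3$. At $\gamma=4/5$, the right side above has the sign of
$$
1-\tfrac{16}5e+4e^2-\tfrac45e^3\ \ge\ 1-\tfrac{16}5e(1-e)\ \ge\ \tfrac15 .
$$
So $\Psi$ is strictly increasing. Also $\Psi\le12\pi e/\eta^5\to0$ as $e\to0$.

At $e=1/8$, the point $\cos f=-12/13$ has $\cos E=-83/92$. There $E>5\pi/6$, $\sin E<0.44$, and $2+2e^2-e\cos E<2.2$. Since $0.968<5\pi/16$, we have $G<0$. Thus $\sin f_*>5/13$, and
$$
\Psi(1/8)>\frac{3\pi}{2}\left(\frac78\right)^3\frac5{13}>1 .
$$
Continuity completes the proof. ∎

### 4.2 Twelve Switches at Every Positive Eccentricity

**Proposition 5.** *Fix a window of length at most $2\pi$. Some target has an optimum with $n_x\ge7$ if and only if the window contains a translate of $[-f_*,f_*]$ by a multiple of $2\pi$. In that case, some target has an optimum with $n_x=8$ and $n_y\ge4$.*

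*Proof.* **Necessity.** Take a normalized pair with $n_x\ge7$ and the points $z_j$ of Proposition 2. The difference
$$
L=X-X_*=\delta\cos f+b\dot r,\qquad \delta=\kappa-\kappa_*,
$$
satisfies $L''+L=0$, and $L\le-\tau$ at $z_2$ and $z_3$. The interval $[z_3,z_2+2\pi]$ is shorter than $\pi$. By (S1) applied to $L+\tau$, we have $L\le-\tau$ on this interval and its $2\pi$-translates. It contains $\pi$, so
$$
\delta\ge\tau,\qquad X\le X_*-\tau\quad\text{on }I\setminus(z_2,z_3). \tag{18}
$$
At $z_1$ and $z_4$, we have $X=-\tau$ and $X'\sin f>0$. Equation (16) gives $(r^2-r_*^2)/(2e)-\delta>-\tau$ at both points. Hence $r>r_*$ there, or
$$
z_1<-f_*,\qquad z_4>f_* . \tag{19}
$$

**Construction.** Choose $\varepsilon>0$ with $[-f_*-\varepsilon,f_*+\varepsilon]\subset I\cap(-\pi,\pi)$. Take $k=1$, $b=0$, and $\kappa=\kappa_*+\delta$, so that $X=X_*+\delta\cos f$. For small $\delta>0$, its signs at
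$$
-f_*-\varepsilon,\quad -f_*,\quad 0,\quad f_*,\quad f_*+\varepsilon
$$
are $+,-,+,-,+$.

Put $R=Y/r$. By (7), $R'=C-2X/r$ with $C>C_*>0$, so $R'(f_*)>0$. Since $r_*>\eta^2$, we have $\kappa>-e\eta^2/2$, and therefore
$$
R'(0)=-\frac32-\frac{(2+e)\kappa}{\eta^2}<-\frac32+\frac{e(2+e)}2<0 .
$$
Thus $R$ has a strict local minimum in $(0,f_*)$. The constant $c$ shifts $R$ without changing $X$. Choose it so that this minimum is slightly negative and $Y$ has two nearby sign changes.

For small $\tau$, each of the four radial and two along-track sign changes produces crossings of both thresholds. Proposition 1(a) and Corollary 1 complete the proof. ∎

*Remark.* The infimum of the durations that admit seven or eight radial switches is therefore
$$
T_*=\frac{E_*-e\sin E_*}{\pi}\,T .
$$
Expanding (15) gives $T_*/T=1-\tfrac32e+O(e^2)$ as $e\to0$. These transfers thus fill almost the whole period in the circular limit. As $e\to1$, the decreasing angle $f_*$ stays away from $\pi$, so $E_*\to0$ and $T_*/T\to0$.

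### 4.3 Fourteen Switches above the Critical Eccentricity

**Proposition 6.** *For $e_*<e<1$, some transfer of duration less than $T$ has an optimum with $(n_x,n_y)=(8,6)$.*

*Proof.* By (17) and evenness, $V_*(f_*-2\pi)>0$. Choose $\varepsilon>0$ such that $f_*+\varepsilon<\pi$ and $V_*(f_1)>0$, where $f_1=f_*+\varepsilon-2\pi$.

Use $X=X_*+\delta\cos f$ and $R=Y/r$ as above. For small $\delta>0$, the signs of $X$ at $-f_*,0,f_*,f_*+\varepsilon$ are $-,+,-,+$, and (7) gives $R'(f_1)<0<R'(-f_*)$. Let $f_2\in(f_1,-f_*)$ be the first local minimum of $R$ after $f_1$.

By (6), $R(f_2+2\pi)<R(f_2)$. We can therefore choose $f_0\in(f_1,f_2)$ so close to $f_2$ that
$$
R(f_0+2\pi)<R(f_2)<R(f_0).
$$
Choose $c$ so that $R(f_2)$ is slightly negative. Then $Y$ has signs $+,-,+,-$ at $f_0$, at $f_2$, at a point shortly after $f_2$, and at $f_0+2\pi$.

Since $R'(f_0)\le0$, equation (7) gives $X(f_0)\ge Cr/2>0$. Also $f_*+\varepsilon<f_0+2\pi$. Hence $X$ takes the signs $+,-,+,-,+$ on $[f_0,f_0+2\pi]$.

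These strict signs persist on a slightly shorter window. A small threshold gives at least eight radial and six along-track crossings. Proposition 1(a) gives optimality, and Corollary 1 makes the counts exact. ∎

### 4.4 At Most Twelve Switches up to the Critical Eccentricity

**Proposition 7.** *For $0<e\le e_*$, every minimum-fuel control of duration at most $T$ has $m\le12$.*

*Proof.* Suppose that a normalized pair has $m\ge13$, and enlarge its window to $I=(f_0,f_0+2\pi)$. Since $e<1/8$, Proposition 3 gives $n_y\le6$. Thus $n_x\ge7$ and $n_y\ge5$, and Proposition 2, (18), and (19) apply.

Because $X_p>\tau$, neither along-track level is crossed more than three times. Some $\sigma\in\{\pm\tau\}$ is therefore crossed exactly three times. By (6), $(Y-\sigma)/r$ is smaller at the end of the window than at the start. Its crossings must be downward, upward, and downward. Hence $V_\sigma$ takes the signs $+,-,+$ in $I$. We show that this is impossible.

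**A differential inequality.** Equations (5) and (7) give
$$
\rho^3(V_\sigma''+V_\sigma)=2\eta^4-C\eta^2(3\rho-2\eta^2)-\sigma e(\rho^2+\rho-2\eta^2)\sin f .
$$
For $e\le1/8$, we have
$$
2\eta^4>1.9,\qquad 0<3\rho-2\eta^2<1.5,\qquad |\rho^2+\rho-2\eta^2|<0.5 .
$$
Moreover, $\kappa<2$ implies $C<1$. Thus, for any primer with $k=1$,
$$
\kappa<2\ \text{ and }\ |\sigma|<1\quad\Longrightarrow\quad V_\sigma''+V_\sigma>0 . \tag{20}
$$
Since $X_*(\pi)>0$, we have $\kappa_*<1+e$, and (20) applies to $V_*$.

**The ends of the window.** The interval $[f_*,2\pi-f_*]$ is shorter than $\pi$, and $\Psi(e)\le1$. By (17), (S1), and evenness,
$$
V_*\le0\qquad\text{for }f_*\le|f|\le2\pi-f_* .
$$
By (19), this range contains $I\setminus(z_1,z_4)$. On that set, (18) gives $C>C_*$ and
$$
V_\sigma\le V_*-2\tau+\frac{\tau e}{1-e}<0 . \tag{21}
$$

On the same set, $X_*\le C_*r/2<9/16$. Proposition 2 supplies a point there with $X=\tau$, so (18) gives $\tau<9/32$. The inequality $X_a>-\tau$ then gives $\kappa<1+e+\tau<2$. Hence (20) applies to $V_\sigma$ as well.

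By (21), every positive excursion of $V_\sigma$ that meets the window lies inside $(z_1,z_4)$. By (S1), each lasts more than $\pi$. Since $z_4-z_1<2\pi$, there is at most one. This excludes the signs $+,-,+$. ∎

### 4.5 Eight Along-Track Switches

The along-track bound in Corollary 1 also cannot be lowered uniformly in $e$.

**Proposition 8.** *For all $e$ sufficiently close to one, some transfer of duration less than $T$ has an optimum with $n_y=8$.*

*Proof.* For $c=0$, differentiation of (4) gives
$$
\frac{d(rY)}{dt}=-\frac32k\eta-\frac\kappa\eta(2\cos E+e).
$$
Thus $rY$ can be any function whose time derivative is a linear combination of $1$ and $1-\cos E$.

Put $E=\sqrt{2(1-e)}\,s$. As $e\to1$, uniformly for bounded $s$,
$$
\frac{1-\cos E}{1-e}\to s^2,\qquad \frac r{1-e}\to1+s^2 .
$$
Since $dt=r\,dE$, for any fixed $\varepsilon$ we can choose the constants so that $Y$ converges locally uniformly to
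$$
P_\varepsilon(s)=\frac{1}{1+s^2}\left[2+\int_0^s\left(\frac3{10}-\varepsilon v^2\right)(1+v^2)\,dv\right].
$$
At $s=-20,0,2,20$, the values of $P_0$ are $-804/401$, $2$, $17/25$, and $808/401$. They are respectively below $-1$, above $1$, below $1$, and above $1$.

Fix $\varepsilon>0$ small enough to preserve these inequalities. Then $P_\varepsilon(s)\to\mp\infty$ as $s\to\pm\infty$. On a large bounded interval, these values force five crossings of $1$ and three of $-1$. They do so for $Y$ as well when $e$ is close to one, and the corresponding duration tends to zero. Apply Proposition 1(a) with $\tau=1$. ∎

### 4.6 The Exact Count

**Theorem 1.** *For the problem of Section 2.2, $N(0)=10$, $N(e)=12$ for $0<e\le e_*$, and $N(e)=14$ for $e_*<e<1$. For each $0<e<1$, each initial state, and all $U_x,U_y>0$, there are a window shorter than $2\pi$ and a nonempty open set of targets whose unique optima have exactly $N(e)$ switches.*

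*Proof.* For $e>0$, the values follow from Corollary 1 and Propositions 5–7.

For $e=0$, Inci and Boyacioglu (2026, Proposition 6) prove that every target reachable within one period has an optimum with $n_x\le4$ and $n_y\le6$. They also give a numerical ten-switch example. An exact one is $X=3\cos f-1$, $Y=\tfrac32f-6\sin f$, with $\tau=1$ on $(-\pi,\pi)$. The proof of Proposition 1(a) applies because both functions are nonconstant.

For the last assertion, take the construction of Proposition 5 or 6. Choose $\tau$ so that all crossings are transverse, there are no tangencies, and no endpoint value is a threshold. With $\tau$ fixed, the map $\mathbf p\mapsto\Lambda_{\mathbf u}$ defined by (10) is smooth near this primer and preserves the counts. Its derivative is the bilinear form
$$
(\mathbf p_1,\mathbf p_2)\longmapsto
-U_x\sum_{\text{radial switches}}\frac{X_1X_2}{|\dot X|}
-U_y\sum_{\text{along-track switches}}\frac{Y_1Y_2}{|\dot Y|}.
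$$

Suppose this form vanishes at $(\mathbf p_1,\mathbf p_1)$. Then $X_1$ vanishes at eight points of the window, including three consecutive ones with both gaps below $\pi$. By (5) and (11), applied to $\pm X_1$, its coefficient $k$ is zero. So $X_1$ is a sinusoid with two zeros less than $\pi$ apart, and $X_1\equiv0$. Then $Y_1$ is a multiple of $r$ that vanishes at a switch, so $\mathbf p_1=0$.

The form is negative definite. The inverse function theorem gives the required open set of targets. ∎

## 5 Numerical Examples

Table 1 lists rounded values of the quantities in Section 4.

**Table 1.** Critical anomaly, duration threshold for eight radial switches, and worst-case total count.

| $e$ | $E_*$ | $T_*/T$ | $\Psi(e)$ | $N(e)$ |
|---|---|---|---|---|
| 0.01 | 3.095 | 0.985 | 0.017 | 12 |
| 0.05 | 2.926 | 0.928 | 0.332 | 12 |
| 0.10 | 2.742 | 0.860 | 1.02 | 14 |
| 0.30 | 2.164 | 0.609 | 4.59 | 14 |
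| 0.60 | 1.470 | 0.278 | 18.5 | 14 |

For a concrete fourteen-switch transfer, take
$$
e=\tfrac35,\qquad (k,\kappa,b,c)=\left(1,\tfrac13,0,-\tfrac85\right),\qquad \tau=\tfrac1{20},\qquad -\tfrac{4\pi}3\le E\le\tfrac{2\pi}3 .
$$

**Table 2.** Switching functions (4) for this transfer.

| $E$ | $-4\pi/3$ | $-\pi$ | $-\pi/2$ | $0$ | $\pi/2$ | $2\pi/3$ |
|---|---|---|---|---|---|---|
| $X$ | 3.841 | 1.267 | −0.074 | 0.733 | −0.074 | 0.074 |
| $Y$ | 1.728 | −0.204 | 0.248 | −0.640 | −3.448 | −4.072 |

The radial function passes through the band $[-\tau,\tau]$ four times and the along-track function three times. Control (10) therefore has fourteen switches, and every other admissible control with the same endpoints uses more fuel.

## 6 Conclusions

For linearized in-plane transfers of at most one period with independent radial and along-track bounds, ten switches always suffice only on a circular reference orbit. The worst-case count rises to twelve as soon as the eccentricity is positive, and to fourteen when it exceeds $e_*\approx0.0986$. It never rises further, although each axis separately can switch eight times. The primer's radial value at periapsis prevents both axes from doing so in the same transfer.

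These counts are worst cases over targets and starting phases. They hold on open sets of targets, but we have not estimated the size of those sets. Classifying all attainable pairs $(n_x,n_y)$ for a prescribed eccentricity and window remains open.

## References

Broucke, R. A. (2003). Solution of the elliptic rendezvous problem with the time as independent variable. *Journal of Guidance, Control, and Dynamics*, 26(4), 615–621.

Carter, T. E. (1984). Fuel-optimal maneuvers of a spacecraft relative to a point in circular orbit. *Journal of Guidance, Control, and Dynamics*, 7(6), 710–716.

Carter, T. E., and Humi, M. (1987). Fuel-optimal rendezvous near a point in general Keplerian orbit. *Journal of Guidance, Control, and Dynamics*, 10(6), 567–573.

Inci, T. Z., and Boyacioglu, B. (2026). Switching structure and finite-event optima for one-orbit minimum-fuel in-plane HCW maneuvers. arXiv:2611.19406.

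Lawden, D. F. (1963). *Optimal Trajectories for Space Navigation*. Butterworths, London.

Lee, E. B., and Markus, L. (1967). *Foundations of Optimal Control Theory*. Wiley, New York.

Lifset, N., and Russell, R. P. (2025). Advancing averaged primer vector theory with bang-bang control and eclipsing. arXiv:2505.11660.

Tschauner, J., and Hempel, P. (1965). Rendezvous zu einem in elliptischer Bahn umlaufenden Ziel. *Astronautica Acta*, 11(2), 104–109.

van der Ha, J. C. (1991). Analytical solutions for fuel-optimal rendezvous by finite-thrust arcs. 42nd Congress of the International Astronautical Federation, paper IAF-91-363.

Zanon, D. J., and Campbell, M. E. (2006). Optimal planner for spacecraft formations in elliptical orbits. *Journal of Guidance, Control, and Dynamics*, 29(1), 161–171.
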